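# Trading Fences for Flushes in Persistent Multi-word Compare and Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent multi-word compare-and-swap (MCAS) is usually judged by its number of persistent fences, with flushes treated as free. The lock-free algorithm of Guerraoui, Kogan, Marathe and Zablotchi uses two fences per uncontended call, whereas a known universal construction uses one. We show what saving fences costs in flushes. We consider deterministic, durably linearizable $k$-word CAS for $n$ threads, where $k\ge2$ and a call may compare a word without changing it. Costs are worst-case per call.

We first prove two lower bounds for obstruction-free implementations. With one fence per call, some call needs $\Omega(n/\log n)$ flushes. With $f$ fences per call and reads that never fence, some call needs $\Omega(n^{1/f}/(f^2w))$ flushes of $w$-bit words.

We then give two lock-free algorithms, neither of which reclaims memory. The first lets reads fence. It uses at most two fences and $O(k)$ flushes per call in every execution, and $k+1$ CASes in the uncontended case. The second has fence-free reads and, for any $f\le\log n$, uses $f$ fences and $O(kf^2n^{1/f}\log^2 n)$ flushes. For fixed $k$ and polylogarithmic $w$, both lower bounds are thus tight up to polylogarithmic factors.

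## 1 Introduction

Multi-word compare-and-swap (MCAS) atomically checks $k$ words against expected values and, if all of them match, replaces them. Its persistent version also survives crashes, which makes it a convenient basis for data structures in persistent memory [17]. An implementation makes data durable with two instructions. A *flush* starts writing a location back, and a *fence* waits for the thread's earlier flushes to finish.

Guerraoui, Kogan, Marathe and Zablotchi [7] give a lock-free persistent $k$-word CAS ($k$-CAS) with $k+1$ CASes, two fences and $O(k)$ flushes. These counts are for an uncontended call whose descriptor is already durable. A call that helps other calls fences again for each of them, and a read that meets an unfinished call may fence too. The lower bound in [7] concerns CAS instructions and does not address these costs.

Three improvements suggest themselves: make the bounds hold under contention, remove the second fence, and remove the fences from reads. If only fences are counted, all three are possible at once, by the universal construction of Cohen, Guerraoui and Zablotchi [3]. In that construction, however, one update may flush the operations of all $n$ threads. For sets and queues, specialized one-fence algorithms avoid this expense [14, 18], and one might expect the same for MCAS.

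We show that, for fixed $k\ge2$, only the first improvement is compatible with $O(k)$ flushes per call. Our results concern deterministic durably linearizable implementations, and all counts are worst-case unless stated otherwise.

- **The second fence is needed.** An obstruction-free MCAS with one fence per call needs $\Omega(n/\log n)$ flushes, whatever its reads do (Theorem 4).
- **Fence-free reads are expensive.** If reads never fence, an obstruction-free MCAS with $f$ fences per call needs $\Omega(n^{1/f}/(f^2w))$ flushes of $w$-bit words (Theorem 7).
- **Two fences suffice if reads may fence.** A lock-free algorithm uses at most two fences and $O(k)$ flushes per call, descriptor included, and keeps the $k+1$ uncontended CASes of [7] (Theorem 8).
- **The exponent $1/f$ is exact.** For each $f\le\log n$, a lock-free algorithm with fence-free reads uses $f$ fences and $O(kf^2n^{1/f}\log^2n)$ flushes (Theorem 10). It extends to any deterministic object.

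Suppose that $k\ge 2$ is fixed and that $w$ and the number of flushes are polylogarithmic in $n$. Then the optimal number of fences for large $n$ is exactly two if reads may fence, and $\Theta(\log n/\log\log n)$ if they may not.

The lower bounds rest on two observations. First, a call that pauses just before its last fence already has a fixed outcome, even if none of its data is durable. Second, if that call compares a word without changing it, a later call that changes the word forces the paused call to take effect. An adversary can therefore build up many updates that have taken effect and still have to be written back. The argument allows arbitrary atomic instructions, so stronger synchronization hardware does not avoid it.

Both bounds need entries that compare without changing. Such entries are allowed by the usual specification, and they are the purpose of double-compare single-swap [8] and $k$-compare single-swap [11]. If they are forbidden, then one fence, $O(k)$ flushes and fence-free reads can be had together (Proposition 9).

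Our algorithms do not reclaim memory, and we have not evaluated them experimentally. The $f$-fence algorithm uses a centralized volatile state, and its purpose is to show that the lower bound cannot be raised much.

Section 2 gives the model and Section 3 the lower bounds. Sections 4 and 5 describe the algorithms, whose proofs are in the Appendix. Section 6 discusses related work and Section 7 concludes.

## 2 System Model

### 2.1 Volatile Memory

There are $n\ge6$ asynchronous deterministic threads over a sequentially consistent shared memory. Words have $w\ge2\log n$ bits, and logarithms are binary. Our algorithms use read, write and CAS. Our lower bounds allow any atomic step, even on many locations, and any amount of volatile memory.

The implemented object is an array of at least $n+k$ *cells*. Each holds a $w$-bit value, initially $0$. The operation `read(x)` returns the value of cell $x$. An MCAS *call* has $k\ge2$ entries $(x,\mathit{old},\mathit{new})$ on distinct cells. If every cell holds its old value, the call writes the new values and returns true. Otherwise it changes nothing and returns false. An entry is *compare-only* if $\mathit{old}=\mathit{new}$.

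An implementation is *obstruction-free* if every operation finishes when it runs alone. It is *lock-free* if, as long as threads take steps, some operation finishes. A call is *uncontended* if it overlaps no other operation.

### 2.2 Persistent Memory

A persistent location is a word with a $w$-bit address. Threads access it like any other location. They may also *flush* a location or execute a *fence*. Neither step changes any value that threads can see. A flush is *fenced* once the same thread executes a later fence.

As in [3], an instruction that implicitly waits for flushes, such as CAS on x86, is charged only when the thread has unfenced flushes. We model it as a fence followed by the instruction. Flushing a cache line counts as one flush per word.

A *crash* stops all threads and resets volatile memory. Each persistent location keeps some value that it held at or after its last fenced flush, or any value it has held if there is no such flush. A recovery routine then runs alone and terminates. Crashes divide an execution into *eras*, and the surviving values are the initial values of the next era.

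We require *durable linearizability* [10]: the history with the crashes deleted is linearizable. An operation interrupted by a crash may or may not take effect.

For positive integers $f$ and $B$, an implementation is *$(f,B)$-bounded* if every MCAS call, in every execution, performs at most $f$ fences and $B$ flushes. This includes the cost of persisting its arguments. Reads are *fence-free* if they never perform a fence. They may still write or flush.

Our algorithms store data in *packets*. A packet is written once into a fresh, zeroed slot from a per-thread pool. Its first word gives its length, and every word has a marker bit set, as with the torn bits of [16]. Recovery can therefore tell whether a packet is *complete*. A slot that is nonzero after a crash is never reused. We assume that addresses and sequence numbers fit in a word and that the pools do not run out.

## 3 Impossibility

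Throughout this section, $\mathcal A$ is an obstruction-free, durably linearizable, $(f,B)$-bounded implementation of $k$-CAS.

The *image* $\operatorname{img}(E)$ of a crash-free execution $E$ assigns to each persistent location its value at its last fenced flush, or its initial value if there is none. A crash after $E$ may leave exactly this image. For an image $P$, let $\rho(P)[x]$ be the value returned for cell $x$ when recovery starts from $P$ and a fixed thread then reads the cells in order.

We use one counting fact, obtained by listing addresses and values:

$$\text{at most }2^{2wt}\text{ images differ from a given image in at most }t\text{ locations.}\tag{1}$$

We view a value as a pair (tag, counter) of $\lfloor w/2\rfloor$ bits each, initially $(0,0)$.

**Definition 1 (Incremental Execution).** A call *increments $x$ from $j$* if one entry changes $x$ from a value with counter $j$ to a value with counter $j+1$, and all other entries are compare-only. A crash-free execution is *incremental* if every call is an increment and no two calls increment the same cell from the same counter.

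We specify at most two entries of each call. The remaining entries compare spare cells, which never change, with $0$.

**Lemma 2.** *Let $E$ be incremental, and let $c$ be a completed call in $E$ that increments $x$ from $j$. Then $c$ returned true if and only if the counter of $\rho(\operatorname{img}(E))[x]$ exceeds $j$.*

*Proof.* Linearize $E$ together with the reads that follow the crash. Counters never decrease, only $c$ can take the counter of $x$ from $j$ to $j+1$, and $c$ precedes those reads. ∎

A pending call is *spent* if it has performed $f-1$ fences and its next step is a fence. Its *outcome* after $E$ is the response it returns when run alone from the end of $E$.

**Lemma 3.** *Let $c$ be spent after $E$, and let $E'$ be an incremental extension of $E$ with no further step of $c$. Then $c$ has the same outcome after $E$ and after $E'$.*

*Proof.* It suffices to consider $E'=Es$ for one step $s$ of another thread. Let $\alpha$ and $\alpha'$ be the solo runs of $c$ after $E$ and after $Es$.

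**Case 1:** $s$ is a fence. It changes no visible value, so $\alpha=\alpha'$.

**Case 2:** $s$ is not a fence. Each of $\alpha,\alpha'$ begins with a fence and contains no other. In both $E\alpha$ and $Es\alpha'$, the fenced flushes are therefore those fenced in $E$ together with those issued in $E$ by the thread of $c$. The two images are equal, so the responses are equal by Lemma 2. ∎

A call is *bound to succeed* if it has returned true, or if it is spent and its outcome is true. By Lemma 3, steps of other threads preserve this property in an incremental execution.

To *advance* a call, we invoke it if it is new, and otherwise execute the fence it is waiting at. We then run it alone until it returns or is about to fence. Advancing a completed call does nothing. After $f$ advances, a call is completed or spent.

### 3.1 One Fence

We force $m=\Theta(n)$ updates to take effect and make a single call depend on all of them, while only $O(\log n)$ calls ever fence.

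**Theorem 4.** *If $\mathcal A$ is $(1,B)$-bounded, then $B\ge n/(36(\log n+1))$.*

*Proof.* Choose $m=2^h$ with $3m\le n<6m$. We use cells $z_0,\dots,z_{m-1}$ and $y$. Let $Z_0=\{0,\dots,m-1\}$, and for $1\le r\le h$ let $Z_r$ consist of the multiples of $2^{r-1}$ in $Z_0$. Fix a vector $v=(v_0,\dots,v_{m-1})$ of tags. Put $V_i(0)=(0,0)$ and $V_i(r)=(v_i,r)$ for $r\ge1$.

For $0\le r\le h$ and $i\in Z_r$, the call $c_{r,i}$ changes $z_i$ from $V_i(r)$ to $V_i(r+1)$. It also compares $z_{i'}$ with $V_{i'}(r)$, where $i'$ is the next element of $Z_r$. If $i$ is the last element, it compares $y$ with $(0,r)$ instead. The call $g_r$ changes $y$ from $(0,r)$ to $(0,r+1)$.

The execution $E_v$ has rounds $r=0,\dots,h$. In round $r$, we advance each $c_{r,i}$ once, in increasing order of $i$, and then run $g_r$ alone to completion. After round $h$ we run $c_{h,0}$ to completion. Each $c_{r,i}$ has its own thread, and one more thread performs all the $g_r$. This uses $3m-1$ threads. The execution is incremental, and every $g_r$ succeeds because no other call changes $y$.

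*Every $c_{r,i}$ is bound to succeed after its advance.* We use induction in the order of invocation. Just after the advance of $c=c_{r,i}$, consider the alternative continuation that completes $c$ alone and then completes the other pending calls one at a time. By induction and Lemma 3, all calls invoked before $c$ return true. Take a linearization of this execution.

Consider a round $r'<r$. If $j<j'$ are consecutive in $Z_{r'}$, then $c_{r',j}$ saw counter $r'$ in $z_{j'}$, so it precedes $c_{r',j'}$. For the same reason, the last of these calls precedes $g_{r'}$. Since $g_{r'}$ returned before $c$ was invoked, all calls of earlier rounds precede $c$.

The only other invoked calls are the $c_{r,j}$ with $j<i$, and they change no target of $c$. Hence $c$ finds its expected values and returns true. This completes the induction.

*The image of $E_v$ determines $v$.* Crash after $E_v$, read all cells, and take a linearization. We claim that, whenever $2^r$ divides $i$, the call $c_{r,i}$ succeeds no later than $c_{h,0}$. For $r=h$ this holds because $c_{h,0}$ returned true. Suppose it holds for some $r\ge1$. Then $c_{r,i}$ saw counter $r$ in both $z_i$ and $z_{i+2^{r-1}}$, so $c_{r-1,i}$ and $c_{r-1,i+2^{r-1}}$ succeeded before it. This proves the claim for $r-1$.

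In particular, every $c_{0,i}$ succeeds before the reads. Later increments preserve tags, so $\rho(\operatorname{img}(E_v))[z_i]$ has tag $v_i$ for every $i$.

*Counting.* Only $g_0,\dots,g_h$ and $c_{h,0}$ can fence in $E_v$, so at most $(h+2)B$ flushes are fenced. Distinct vectors give distinct images, and (1) yields
$$m\lfloor w/2\rfloor\le2w(h+2)B.$$
The theorem follows from $\lfloor w/2\rfloor\ge w/3$, $m>n/6$ and $h+2\le\log n+1$. ∎

### 3.2 Any Number of Fences, with Fence-free Reads

Assume now that reads in $\mathcal A$ are fence-free. Many calls will compare one cell $y$, and a final call will change it. The set of calls that succeeded must then be recoverable. We advance smaller and smaller subsets of the calls, so that each subset is too large to be described by the flushes of the next.

Put
$$\beta=2wB,\qquad \delta=\frac1{3f},\qquad q=\frac{\beta}{\delta^2}=18f^2wB.$$
Let $m_j=q^{f+1-j}$ for $1\le j\le f$, and let $m_0=2m_1$ and $m_{f+1}=0$. Suppose that $n\ge m_0+2$. We will derive a contradiction.

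For $i\in U_0=\{1,\dots,m_0\}$, the call $a_i$ changes its own cell $x_i$ from $(0,0)$ to $(0,1)$ and compares $y$ with $(0,0)$. The call $g$ changes $y$ from $(0,0)$ to $(0,1)$. Each call has its own thread, and one more thread is the reader.

A *chain* is a sequence $U_0\supseteq U_1\supseteq\dots\supseteq U_{f+1}=\emptyset$ with $|U_j|=m_j$. It defines the following incremental execution.

1. In *stage* $j$, for $j=1,\dots,f$, advance each $a_i$ with $i\in U_j$ once, in increasing order of $i$.
2. Run $g$ alone to completion. It succeeds.
3. Let the reader read every $x_i$.

The *result* of the chain is the set $R$ of indices $i$ whose read returned $(0,1)$.

**Lemma 5.** *For every chain, $U_f\subseteq R\subseteq U_1$.*

*Proof.* Calls outside $U_1$ are never invoked, so $R\subseteq U_1$.

Let $i\in U_f$. At the end of stage $f$, the call $a_i$ is completed or spent. It is bound to succeed, since $g$ has not been invoked and no other call changes $x_i$. By Lemma 3, it still returns true if we complete it after the reads. It is then linearized before $g$, and hence before the read of $x_i$. So $i\in R$. ∎

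**Lemma 6.** *Fix $0\le j<f$ and $U_0,\dots,U_j$. The chains that begin with these sets have at most $2^{\beta(m_{j+2}+1)}$ different results.*

*Proof.* Take the execution of such a chain. If $j\ge1$, extend it by one step of each pending $a_i$ with $i\in U_j\setminus U_{j+1}$. That step is a fence. Call the resulting execution $E$.

No $a_i$ can succeed after $g$ in a linearization. Reads that follow a crash after $E$ therefore agree with those of the reader. Thus $\operatorname{img}(E)$ determines $R$, and it suffices to count images.

Consider a flush issued by $a_i$ in a stage $\ell\le j$. It is fenced in $E$ exactly when $a_i$ is pending at the end of stage $\ell$ and either $\ell=j$ or $i\in U_{\ell+1}$. These flushes, their order, their values and whether they are fenced depend only on $U_0,\dots,U_j$. Let $P$ be the image they define.

A flush issued by $a_i$ in a stage $\ell>j$ is fenced only if $i\in U_{\ell+1}\subseteq U_{j+2}$. The reader never fences. Including the flushes of $g$, there are at most $(m_{j+2}+1)B$ further fenced flushes. So $\operatorname{img}(E)$ differs from $P$ in at most that many locations, and (1) applies. ∎

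We use Hoeffding's inequality for sampling without replacement [9, Section 6]. If a set has density $\mu$ in $U$, then its density in a uniformly random $m$-element subset of $U$ is at least $\mu+\delta$ with probability at most $e^{-2\delta^2m}$.

**Theorem 7.** *If $\mathcal A$ is $(f,B)$-bounded and has fence-free reads, then $B>n^{1/f}/(72f^2w)$.*

*Proof.* We continue to suppose that $n\ge m_0+2$, and prove the following statement by downward induction on $j=f,\dots,0$.

> $(*_j)$ Every choice of $U_0,\dots,U_j$ extends to a chain whose result has density at least $1-(f-j)\delta$ in $U_j$.

Lemma 5 gives $(*_f)$. Assume $(*_{j+1})$ and fix $U_0,\dots,U_j$. For each $m_{j+1}$-element subset $U_{j+1}$ of $U_j$, choose a chain as in $(*_{j+1})$. By Lemma 6, one result $R$ occurs for at least a fraction $2^{-\beta(m_{j+2}+1)}$ of these subsets. It has density at least $1-(f-j)\delta+\delta$ in each of them.

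Suppose that $R$ has density below $1-(f-j)\delta$ in $U_j$. Since $m_{j+1}\ge q(m_{j+2}+1)/2$, Hoeffding's inequality bounds the fraction of such subsets by
$$e^{-2\delta^2m_{j+1}}\le e^{-\beta(m_{j+2}+1)}<2^{-\beta(m_{j+2}+1)}.$$
This is a contradiction, so $(*_j)$ holds.

By $(*_0)$, some chain has $|R|\ge\frac23m_0>m_1$, contrary to Lemma 5. Hence $n<m_0+2=2q^f+2$. It follows that $q^f>n/4$, and so $18f^2wB=q>n^{1/f}/4$. ∎

Both theorems use only calls that change one cell and compare at most one other, apart from padding. They therefore also hold for double-compare single-swap, and they constrain any universal construction.

## 4 Persistent MCAS with 2 Fences and $O(k)$ Flushes

### 4.1 High-level Description

The algorithm wraps a linearizable lock-free *volatile* MCAS object $M$. We take the volatile algorithm of [7, Section 4 and Appendix], without memory reclamation. It is linearizable and lock-free, an uncontended call uses at most $k+1$ CASes, and an uncontended read uses none.

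The cells of $M$ point to *versions*, and each call describes its changes in a persistent *record*. A call first reads the current versions of its targets. Its first fence makes those versions durable. It then tries to replace them in $M$, and on success its second fence makes its own record durable. A version is thus durable before anything is built on it, and no chain of unsaved updates can form.

If the attempt in $M$ fails, the call does not retry. Versions are replaced only when the value changes, so some target differed from its expected value during the call. The second fence makes that change durable, and the call returns false.

### 4.2 Technical Details

**Structures and Terminology.** A record has a persistent `body`, a persistent `commit` bit in the same slot, and a volatile flag `saved`. The body is a packet that lists triples (cell, value, stamp). The bit and the flag start unset. A version is an immutable volatile triple (`value`, `stamp`, `rec`), where `rec` is the record of the call that created it.

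The algorithm has two modes, fixed in advance. In the *eager* mode a body is persisted by the call's first fence. In the *lazy* mode it is persisted together with its commit bit.

**Listing 1.** The two-fence algorithm.

```
 1 save(R):                               // R is a set of records
 2     R = { r in R : !r.saved }
 3     for r in R:
 4         r.commit = 1; flush r.commit
 5         if (LAZY) flush r.body
 6     if (this thread has unfenced flushes) fence
 7     for r in R: r.saved = true

 8 read(x):
 9     v = M.read(x)
10     save({v.rec}); return v.value

11 MCAS((x_i, old_i, new_i), i = 1..k):
12     for each i: v_i = M.read(x_i)
13     if (v_i.value != old_i for some i) { save({v_i.rec}); return false }
14     r = new record with body { (x_i, new_i, v_i.stamp+1) : new_i != old_i }
15     for each i: u_i = (new_i == old_i) ? v_i : new version(new_i, v_i.stamp+1, r)
16     if (EAGER) flush r.body
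17     save({v_1.rec, ..., v_k.rec})
18     if (M.MCAS((x_i, v_i, u_i), i = 1..k)) { save({r}); return true }
19     for each i: { v = M.read(x_i); if (v != v_i) break }
20     save({v.rec}); return false
```

**Recovery.** A record *survives* if its body is complete and its commit bit is set. For each cell, recovery takes the triple with the largest stamp among the surviving records, or value and stamp $0$ if there is none. It builds $M$ from these values, using a dummy record whose flag is set. It writes nothing to persistent memory.

**Theorem 8.** *In both modes, Listing 1 is lock-free and durably linearizable. A call uses at most two fences, a read uses at most one, and an uncontended call uses at most $k+1$ CASes. Moreover:*

1. *In the eager mode, every call uses $O(k)$ flushes.*
2. *In the lazy mode, every call uses $O(k^2)$ flushes, and an uncontended call uses at most one fence and $O(k)$ flushes.*

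A read fences only if it overlaps the call whose value it returns. The wrapper adds no global structure: an operation touches another call's record only if it shares a target with that call.

A small change gives the following, which shows that Section 3 needs compare-only entries.

**Proposition 9.** *If no call has a compare-only entry, there is a lock-free, durably linearizable, $(1,O(k))$-bounded MCAS whose reads neither flush nor fence.*

The proofs are in Appendices A.1 and A.2.

## 5 Persistent MCAS with $f$ Fences and Fence-free Reads

### 5.1 High-level Description

This construction works for any deterministic object whose updates are described by $s\ge1$ words, including a unique identifier. For $k$-CAS, $s=O(k)$.

As in [3], an update takes a place in a volatile history, persists the part of the history not yet known to be durable, and then exposes it to readers. That part may contain $n$ updates. We use the first $f-1$ fences to give it a short description.

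An update first appends a *ticket* to a list. It persists the ticket together with erasure-coded information about earlier tickets. Usually enough other threads have done so that the whole list up to this ticket can be decoded from persistent memory. A single number then describes all those updates.

Otherwise the ticket is *late*, and the update tries again in a second, sparser list. Whatever the schedule, each list has a backlog bound smaller by a factor $n^{1/f}$ than the previous one. After $f-1$ lists, only $O(n^{1/f})$ updates at a time must be written out in full.

### 5.2 Technical Details

Let $1\le f\le\log n$, and put
$$\varepsilon=n^{-1/f}\le\tfrac12,\qquad\lambda=\lceil\log 2n\rceil+1,\qquad\Delta=\lceil6\lambda/\varepsilon\rceil.$$

**Structures and Terminology.** The volatile state consists of:

- an append-only list $L$ of tickets $(\mathit{op},\ell)$, with *level* $1\le\ell<f$;
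- a set of *acknowledged* tickets;
- an append-only list $S$ of *instructions*;
- the number $d$ of *committed* instructions, which form a prefix of $S$.

For $1\le j<f$, let $L_j$ be the sublist of tickets of level at least $j$, with positions numbered from $0$.

**Coding.** For $0\le h<\lambda$, an *$h$-block* of $L_j$ is an interval $[b2^h,(b+1)2^h)$ of positions. Its *successor* is the next $h$-block. Regard tickets as elements of a finite field whose elements take $O(s)$ words, and fix $4n\Delta$ distinct field elements $\alpha_0,\alpha_1,\dots$. The tickets in a full $h$-block $I$ are the coefficients of a polynomial $p_I$ of degree less than $2^h$.

The *share* of a ticket $t$ of level $\ell$ contains $t$ and its positions in $L_1,\dots,L_\ell$. For each $j\le\ell$ and $h<\lambda$, if $t$ is at offset $u$ in the successor of an $h$-block $I$ of $L_j$, the share also contains
$$p_I(\alpha_{u\Delta}),\ \dots,\ p_I(\alpha_{u\Delta+\Delta-1}).$$

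We define the *frontier* $F_j$, by induction on $j$, as the length of the longest prefix of $L_j$ in which every ticket is *known*. A ticket is known in $L_j$ if at least one of the following holds:

- **(K1)** It is acknowledged.
- **(K2)** It lies in an $h$-block whose successor contains at least $2^h/\Delta$ acknowledged tickets.
- **(K3)** $j>1$, and it is among the first $F_{j-1}$ tickets of $L_{j-1}$.

Frontiers never decrease.

**Instructions.** The instruction `single(op)` stands for one update. The instruction `prefix(j,F)` stands for the updates of the first $F$ tickets of $L_j$, in order. The history $H(S)$ is obtained by concatenating these sequences and keeping the first occurrence of each update. Write $H_e$ for the history of the first $e$ instructions. Then $H_e$ is a prefix of $H_{e+1}$.

The *tail* consists of the number $|H_d|$ and the uncommitted instructions, where each maximal run of `prefix(f-1,·)` instructions is replaced by its last member. The arguments in such a run are nondecreasing, so the replacement preserves the history.

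**Algorithm.** Listing 2 gives the code. Apart from line 4, it runs in atomic *transitions*. A transition extends from the invocation, or from one execution of line 4, to the next execution of line 4 or the return. To make it atomic, the volatile state is immutable and reached through one pointer. A thread computes the next state privately and installs it by CAS, retrying on failure. Retries perform no flush or fence.

**Listing 2.** The $f$-fence algorithm.

```
 1 round(t):                              // t is a ticket or null
 2     if (t != null) append t to L
 3     P = (era number, share of t if any, tail); e = |S|
 4     write P as a packet; flush it; fence
 5     if (t != null) acknowledge t
 6     d = max(d, e)

 7 update(op):
 8     ins = single(op)
 9     for j = 1..f-1:
10         t = (op, j); round(t)
11         if (t is among the first F_j tickets of L_j):
12             if (j < f-1) round(null)   // spare round
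13             ins = prefix(j, F_j); break
14     if (op not in H(S)) append ins to S
15     round(null)
16     return the response of op in H(S)

17 read-only operation: load the state and evaluate it after H_d
```

**Recovery.** Eras are processed in order. For each era, recovery decodes as much of each $L_j$ as it can from the complete packets, and starts with an empty history $H$. A tail with offset $a\le|H|$ can be applied to the first $a$ updates of $H$. As long as some complete packet gives a longer history in this way, recovery adopts that history.

The next era starts from the resulting object state, with empty lists and a number larger than that of every complete packet. Recovery writes nothing to persistent memory.

**Theorem 10.** *For $1\le f\le\log n$, Listing 2 is lock-free and durably linearizable. Every update uses at most $f$ fences and $O(sf^2n^{1/f}\log^2n)$ flushes. Read-only operations are wait-free and never write, flush or fence.*

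The proof is in Appendix A.3.

**Corollary 11.** *Fix $k\ge2$, and let $w$ be polylogarithmic in $n$. Consider lock-free durably linearizable $k$-CAS with polylogarithmically many flushes per call. For large $n$, the least possible worst-case number of fences per call is $2$ if reads may fence, and $\Theta(\log n/\log\log n)$ if reads are fence-free.*

*Proof.* The first claim follows from Theorems 4 and 8. For the second, if $f\le\log n$, then Theorem 7 forces $n^{1/f}$ to be polylogarithmic. Conversely, apply Theorem 10 with $f=\lceil\log n/\log\log n\rceil$. ∎

## 6 Related Work

**Prior Work on Persistent MCAS.** Wang et al. [17] introduced lock-free persistent MCAS, and Guerraoui et al. [7] reduced its CAS and fence counts. Section 4 uses the volatile algorithm of [7] unchanged and replaces its persistence mechanism. The algorithms of Pavlovic et al. [12] and Sugiura et al. [15] wait for unfinished calls, so our lower bounds do not apply to them. Table 1 compares the lock-free algorithms.

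**Table 1.** Persistence costs per $k$-CAS. The fence count for [17] is the one reported in [7].

| Algorithm | Fences | Flushes | Bound holds | Reads fence |
|---|---|---|---|---|
| Wang et al. [17] | $2k+1$ | $O(k)$ | uncontended | sometimes |
| Guerraoui et al. [7] | 2, descriptor excluded | $O(k)$ | uncontended | sometimes |
| Cohen et al. [3] | 1 | $O(kn)$ | always | never |
| **Section 4, lazy** | 1 | $O(k)$ | uncontended | sometimes |
| **Section 4, eager** | 2 | $O(k)$ | always | sometimes |
| **Section 5** | $f$ | $O(kf^2n^{1/f}\log^2n)$ | always | never |

**Lower bounds.** The closest work is that of Cohen et al. [3], who show that one fence per update is necessary and sufficient in the lock-free setting. Theorem 4 shows that the linear size of their log entries is necessary up to a logarithmic factor.

Coccimiglio et al. [2] prove that lock-free durable sets perform redundant flushes and fences, and that a stronger correctness condition rules out reads that neither flush nor fence. They use the fact that other threads cannot observe a fence, as we do in Lemma 3. Dam and Gopalakrishnan [4] give a one-flush-per-update bound for hosts sharing CXL memory. We know of no earlier lower bound that trades fences against a number of flushes per operation growing with $n$.

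Attiya, Hendler and Woelfel [1] prove a trade-off of a similar shape, $f(\log(r/f)+1)=\Omega(\log n)$, between memory-ordering fences and remote memory references. Their bound comes from the reordering of writes in volatile memory. Ours holds under sequential consistency with arbitrary atomic steps.

**General techniques.** Ordering an update, persisting it and only then exposing it comes from [3]. We use this pattern in Section 5 and Proposition 9. Flags that let threads skip data already persisted appear in [5, 7, 17], and rebuilding a volatile structure from persistent records appears in [14, 18]. Our shares are Reed–Solomon symbols [13]. Encoding the preceding block at every dyadic scale follows the tree code of Evans, Klugerman and Schulman (see [6]).

## 7 Conclusion

For non-blocking MCAS with compare-only entries, the number of fences alone does not describe the worst-case cost of persistence. Going from two fences to one raises the number of flushes from $O(k)$ to nearly linear in $n$. If reads may not fence, then $f$ fences require about $n^{1/f}$ flushes, and this many suffice.

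We leave open the remaining polylogarithmic factors, the amortized costs, and whether the bound of Section 5 can be met with bounded memory or with disjoint-access parallelism.

## A Appendix

In all our algorithms, the nonzero slots left by an era are never modified again, so every later recovery interprets them in the same way. It therefore suffices to linearize a single era so that it ends in the recovered state. The linearizations of successive eras can then be concatenated. We treat the end of a finite execution as a crash.

### A.1 Correctness of the Two-fence Algorithm

Fix linearization points for the operations on $M$ in the era. A version is *current* from the point at which it is installed until it is *replaced* by a different version. A replaced version never becomes current again, so line 19 always finds a changed target. Consecutive versions of a cell have different values and increasing stamps.

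A record is *safe* once its body and its set commit bit have fenced flushes. Safe records survive. We regard the dummy record as safe.

**Lemma 12.**

1. *A record whose flag is set is safe. When `save(R)` returns, all records in $R$ have their flags set.*
2. *When a call reaches line 18, the records of $v_1,\dots,v_k$ are safe. In particular, every replaced version has a safe record.*
3. *If a call's record survives, then its operation on $M$ at line 18 is linearized as successful.*

*Proof.* A flag is set only after the commit bit has been set, flushed and fenced. In the lazy mode the same fence covers the body. In the eager mode the body was fenced at line 17, before the record could be passed to `save`. This proves (1), and (2) follows from line 17.

For (3), a thread sets a commit bit only after that record's operation on $M$ has returned true, or after reading from $M$ a version that this operation installed. ∎

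*Proof of Theorem 8.* We linearize the completed reads, the completed failed calls, and the calls whose records survive. The last group is linearized as successful, and it includes every call that returned true. Each of these operations gets a point in its interval, together with *witnesses*: versions that are current at that point and justify its response.

| Operation | Point | Witnesses |
|---|---|---|
| Call with a surviving record | that of its line 18 | $v_1,\dots,v_k$ |
| Read | that of its line 9 | $v$ |
| Failure at line 13 | that of its read of $x_i$ | $v_i$ |
| Failure at line 20 | just after $v_i$ is replaced | the successor of $v_i$ |

In the last row, the point lies between the call's two reads of $x_i$. The successor's value differs from that of $v_i$, which is $\mathit{old}_i$.

Every witness has a safe record. For the first three rows, this is immediate from Lemma 12. In the last row, the witness either is the version saved at line 20 or has itself been replaced.

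Hence each witness either dates from the start of the era or was created by a call that we linearize. Dropping the other calls therefore leaves every witness current at its point, and the sequence is legal. The last write to a cell in this sequence is the surviving triple with the largest stamp. So the sequence ends in the recovered state.

An operation performs $O(k)$ operations on $M$ and boundedly many other steps, so it inherits lock-freedom from $M$. A call runs `save` at most twice and a read runs it once. Each run fences at most once, and the wrapper performs no CAS.

An eager call flushes one body and at most $k+1$ commit bits. A lazy call flushes at most $k+1$ records of $O(k)$ words each. If a lazy call is uncontended, the creators of the versions it reads have returned, so their flags are set. Only its own record then needs a fence. ∎

### A.2 Calls without Compare-only Entries

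*Proof of Proposition 9.* Use the lazy mode, and let each version also store the value `prev` of the version it replaces. Replace line 10 by

```
return v.rec.saved ? v.value : v.prev
```

and insert after line 12

```
if (!v_i.rec.saved for some i) { save({v_i.rec}); return false }
```

The runs of `save` at lines 13 and 17 now do nothing. A call therefore saves at most one record, using one fence and $O(k)$ flushes. Reads neither flush nor fence. Lemma 12 and lock-freedom are unaffected.

Linearize a call with a surviving record when its flag is first set, or at the crash if the flag was never set. We call this moment the *publication* of its versions. It follows their installation in $M$. A version is replaced only after its publication, so the versions of each cell are published in order. With no compare-only entries, a successful call creates the immediate successor of $v_i$ on every target. The successful calls thus form a legal sequence that ends in the recovered state. The logical value of a cell is that of its last published version.

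A read that finds the flag unset is linearized at that check, when the logical value is `v.prev`. A read that finds it set is linearized at the later of two moments: its read of $M$, and the publication of $v$. At neither moment has $v$ been replaced, so the logical value is `v.value`. The same choice works for a failure at line 13.

For any other failure, a version of some target $x_i$ is published during the call. At the inserted line, this version is $v_i$. At line 20 it is the successor of $v_i$, which was installed during the call and was saved or replaced before the call ended. The logical value of $x_i$ changes at that publication. It therefore differs from $\mathit{old}_i$ either just before or just after, and we linearize the failure there. ∎

### A.3 Correctness of the $f$-fence Algorithm

**Lemma 13.** *Recovery returns a prefix of $H(S)$ that extends $H_d$, where $S$ and $d$ are taken at the crash.*

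*Proof.* The packet of an acknowledged ticket is complete. We first show, by induction on $j$, that recovery obtains the first $F_j$ tickets of $L_j$.

A ticket known by (K1) is in its own packet. For (K2), the acknowledged tickets supply at least $2^h$ evaluations of $p_I$ at distinct points, and these determine the block. For (K3), recovery filters the decoded prefix of $L_{j-1}$ by level. Since frontiers never decrease, every instruction in every tail can be expanded.

A packet prepared when $d=d'$ and $|S|=e$ turns $H_{d'}$ into $H_e$. So the history held by recovery is always a prefix of $H(S)$. Whenever $d$ rises to a value $e$, a complete packet turns $H_{d'}$ into $H_e$ for some earlier value $d'$ of $d$. Induction over the successive values of $d$ shows that recovery reaches at least $H_d$. ∎

It remains to bound the tail. Put $N_j=2n\varepsilon^{j-1}$, and call the integer $|L_j|-F_j$ the *backlog* of $L_j$. An acknowledged ticket of $L_j$ is *late in $L_j$* if, just after its acknowledgment, it was not among the first $F_j$ tickets. A transition appends at most one ticket or one instruction, and never both.

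**Lemma 14.** *Suppose that the backlog of $L_j$ was at most $N_j$ before every transition so far. Then any interval of at most $2N_j$ positions contains at most $\varepsilon N_j$ tickets that are late in $L_j$.*

*Proof.* Consider a late ticket at position $i$, and let $F$ be the frontier just after its acknowledgment. Position $i$ is known and position $F$ is not, so $0<i-F<N_j$.

Let $h$ be least such that $\lfloor i/2^h\rfloor-\lfloor F/2^h\rfloor\le1$. This difference is at least $1$ for $h=0$, and it cannot fall from $2$ or more to $0$ in one step. It therefore equals $1$. Also $h\le\lceil\log(i-F)\rceil$, which gives $h<\lambda$ and $2^h<2N_j$.

Charge the ticket to its own $h$-block. This block is the successor of the one containing $F$. By (K2), it has fewer than $2^h/\Delta$ acknowledged tickets at this moment, counting the new one. Hence no $h$-block is ever charged more than $2^h/\Delta$ times.

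For each $h$ with $2^h<2N_j$, the $h$-blocks that meet the given interval have total length at most $2N_j+2\cdot2^h\le6N_j$. Summing over $h$ gives at most $6\lambda N_j/\Delta\le\varepsilon N_j$ late tickets. ∎

**Lemma 15.** *After every transition, the backlog of $L_j$ is at most $N_j$, for all $1\le j<f$.*

*Proof.* We use induction on transitions and, for each transition, induction on $j$. The outer hypothesis makes Lemma 14 available.

For $j=1$, the backlog is at most $N_1+1\le2N_1$. At most $n$ of its tickets are unacknowledged, one per thread. The others are late, because the frontier never decreases. By Lemma 14 there are at most $\varepsilon N_1\le n$ of them. So the backlog is at most $2n=N_1$.

Now assume the bound for $j$, where $j+1<f$, and let $F$ be the present frontier of $L_j$. Consider a ticket $t'=(\mathit{op},\ell+1)$ in the backlog of $L_{j+1}$, so that $\ell\ge j$. By (K3), its position in $L_j$ is at least $F$. It was appended by the transition that acknowledged $t=(\mathit{op},\ell)$ and found $t$ late in $L_\ell$. Repeated use of (K3) shows that $t$ is also late in $L_j$.

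Before that transition, $L_j$ had length at least $F$, so its frontier was at least $F-\lfloor N_j\rfloor$. Since $t$ is late, its position is at least this large. Its position is also less than the present length of $L_j$, which is at most $F+\lfloor N_j\rfloor$.

Different tickets $t'$ give different tickets $t$, all late and all in one interval of at most $2N_j$ positions. By Lemma 14, the backlog of $L_{j+1}$ is at most $\varepsilon N_j=N_{j+1}$. ∎

**Lemma 16.** *Every tail contains $O(n^{1/f}+f)$ instructions.*

*Proof.* If $f=1$, the uncommitted instructions belong to distinct pending updates, so there are at most $n$. Assume that $f\ge2$ and that some instruction is uncommitted. Let $\tau$ be the transition that appended the first one, which has index $d+1$.

Consider an uncommitted `single(op)`. It was appended, in $\tau$ or later, by the transition that acknowledged $t=(\mathit{op},f-1)$ and found it late. If $t$ had been appended after $\tau$, its round would have had $e\ge d+1$ and would have committed instruction $d+1$. Since $\tau$ appends no ticket, $t$ existed before $\tau$. Being late, it was then in the backlog of $L_{f-1}$. By Lemmas 14 and 15, there are at most $\varepsilon N_{f-1}=2n^{1/f}$ such tickets.

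Next fix $j<f-1$. Suppose that two `prefix(j,·)` instructions are uncommitted, first $I$ and then $I'$, and that $\mathit{op}$ appended $I'$. Let $\sigma$ be the transition in which $\mathit{op}$ passed the test at line 11 and began its spare round.

- If $I$ was appended before $\sigma$, the spare round committed it.
- If $I$ was appended after $\sigma$, its frontier covers the ticket of $\mathit{op}$. Then $\mathit{op}$ was already in $H(S)$ at line 14 and appended nothing.

Both cases are contradictory, so at most one such instruction is uncommitted for each $j<f-1$.

Thus at most $2n^{1/f}+f-2$ uncommitted instructions have a form other than `prefix(f-1,·)`. They separate the rest into at most $2n^{1/f}+f-1$ runs, and the tail keeps one instruction from each run. ∎

*Proof of Theorem 10.* Linearize updates in history order, each at the transition in which it enters $H_d$. This follows its invocation. By lines 14 and 15, it precedes its response. Linearize a read-only operation when it loads the state.

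By Lemma 13, the recovered history extends $H_d$. The additional updates are all pending, and we linearize them at the crash, in order. Every response agrees with this sequence, which ends in the recovered state.

An update that leaves the loop at a level $j<f-1$ performs $j+2\le f$ rounds. Any other update performs $f$ rounds. Each round has one fence. An update thus needs at most $f+1$ transitions, and a transition is retried only when another succeeds, so the algorithm is lock-free. Read-only operations work on an immutable state and are wait-free.

A share takes $O(sf\lambda\Delta)=O(sfn^{1/f}\log^2n)$ words. By Lemma 16, a tail takes $O(s(n^{1/f}+f))$ words. An update flushes at most $f$ packets, for a total of $O(sf^2n^{1/f}\log^2n)$ flushes. ∎
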